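# A Short Proof of the Uniform Rate for Regularized Quantile Regression with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng (2019) bounds the error of nuclear norm penalized panel quantile regression uniformly in the quantile level. This paper proves his theorem from three short lemmas. The first shows that, under his identification condition, the penalty controls the whole estimation error, including the unpenalized coefficients. It is then enough to bound one empirical process on one ball, which is the same at every quantile level. No restricted set or separation argument is needed. The proof also removes the logarithmic factor from the rate, and it uses neither the smoothness assumption nor the almost sure bound on the regressors.

**Keywords:** Panel data, quantile regression, interactive fixed effects, nuclear norm, uniform convergence.

## 1 Introduction

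In a panel quantile model, interactive fixed effects form a low-rank matrix at each quantile level. Estimating factors and loadings directly, as in Ando and Bai (2020) and Chen, Dolado and Gonzalo (2021), is a nonconvex problem. Feng (2019) instead penalizes the nuclear norm of the matrix and bounds its entries by $\alpha$. His Theorem 1 takes the numbers of regressors and factors as fixed. It shows that the squared estimation error is at most of order $\alpha^4/(N\wedge T)$, up to logarithms, uniformly in the quantile level.

His proof has five stages:

1. Two net arguments give uniform bounds on the score matrix.
2. These bounds place the error in a cone that varies with the quantile level.
3. The expected loss is bounded below by a quadratic.
4. The empirical process on the cone is split into three parts. One part needs a third net, a smoothness assumption and an enlarged restricted set.
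5. A case analysis on the cone separates the coefficient error from the matrix error.

In this paper, I measure the error by the larger of the coefficient error and the scaled *nuclear* norm of the matrix error. A few triangle inequalities show that the penalty grows linearly in this norm, up to a term that the curvature of the loss absorbs. This holds on the whole parameter space, so stages 1, 2 and 5 disappear. Stage 4 reduces to one use of symmetrization and contraction, followed by a union bound. The result is a squared error of order $\alpha^2/(N\wedge T)$, which implies Feng's inequality with any positive constant.

The closest panel results all use restricted sets, following Belloni and Chernozhukov (2011). The revision Feng (2021), published as Feng (2024), modifies the assumptions and lets the number of regressors grow, but it keeps the score bounds and the cone. Belloni et al. (2019) and Wang, Su and Zhang (2022) study richer models at a single quantile level and assume a form of restricted strong convexity.

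The general strategy comes from the literature on Lipschitz losses. Using convexity to move the error into a ball of the penalty norm appears in van de Geer (2008) and Lecué and Mendelson (2018). Elsener and van de Geer (2018), Alquier, Cottet and Lecué (2019) and Chinot, Lecué and Lerasle (2020) let the penalty dominate the empirical process, the first two with applications to median or quantile matrix completion. The bounds for penalized empirical risk minimizers in these three papers concern a single loss, a penalty that is a norm on the entire parameter, and bounded or sub-Gaussian designs. What is added here is Lemma 1, which handles the unpenalized coefficients, and Lemma 3, which gives uniformity in the quantile level under second moments.

Section 2 sets up the model, Section 3 gives the penalty inequality, Section 4 states the results, and Section 5 concludes. Appendices A and B contain the proof. Appendix C extends it to small penalty constants.

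### Notation

Let $n=N\wedge T$ and $m=N\vee T$, so that $nm=NT$. Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one. The Euclidean norm is $|\cdot|$. The operator, Frobenius, nuclear and maximum norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. For a possibly random $N\times T$ matrix $A$, put

$$\nu(A)=\frac{\|A\|_*}{\sqrt{NT}},\qquad \|A\|_2=\Big(\frac{\mathbb E\|A\|_F^2}{NT}\Big)^{1/2}.$$

For nonrandom $A$,

$$\|A\|_2\le \nu(A)\le\sqrt{\operatorname{rank}(A)}\,\|A\|_2. \tag{1.1}$$

For $b\in\mathbb R^p$, $Xb$ denotes the $N\times T$ matrix with entries $X_{it}'b$.

## 2 The Model and the Estimator

The model of Feng (2019) can be written as

$$Y_{it}=Q_{it}(U_{it}),\qquad Q_{it}(u)=X_{it}'\beta_0(u)+L_{0,it}(u),\qquad U_{it}\sim\mathrm{Unif}[0,1]. \tag{2.1}$$

Each $Q_{it}$ is strictly increasing, and the matrix $L_0(u)$ of interactive fixed effects has rank at most $\bar r$. As in that paper, the number of regressors $p$ and the integer $\bar r\ge1$ are fixed. Let $V_{it}(u)=Y_{it}-Q_{it}(u)$, and let $\mathcal U\subset(0,1)$ be a compact interval.

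Assumptions, probabilities and expectations are conditional on the fixed effects, as in the proof of Feng's Lemma 4. Thus $L_0(\cdot)$ is nonrandom. Conclusions that hold with high conditional probability also hold with high unconditional probability, by dominated convergence.

With $\rho_u(z)=z(u-\mathbb 1\{z\le0\})$, the estimator is any

$$(\hat\beta(u),\hat L(u))\in\arg\min_{\beta\in\mathbb R^p,\ \|L\|_\infty\le\alpha}\ \frac1{NT}\sum_{i,t}\rho_u(Y_{it}-X_{it}'\beta-L_{it})+\lambda\|L\|_*. \tag{2.2}$$

Its error is $\hat\Delta(u)=(\hat\Delta_\beta(u),\hat\Delta_L(u))=(\hat\beta(u)-\beta_0(u),\hat L(u)-L_0(u))$. The tuning parameters are Feng's:

$$\alpha\to\infty,\qquad \lambda=\frac{2c\sqrt m}{NT},\qquad\text{so that}\qquad \lambda\|L\|_*=\frac{2c}{\sqrt n}\,\nu(L). \tag{2.3}$$

Call a constant $c>0$ *admissible* if either $c\ge25$ or

$$\sup_{u\in\mathcal U}\|G(u)\|\le(c+o_P(1))\sqrt m,\qquad\text{where } G_{it}(u)=u-\mathbb 1\{U_{it}\le u\}. \tag{2.4}$$

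Feng takes $c$ to be the unspecified constant $C_2$ of his Lemma A1. Any such constant satisfies (2.4), since almost surely his score matrix differs from $G(u)$ in at most one entry. His constant can always be enlarged, so $c\ge25$ is the main case. Condition (2.4) is included so that every possible choice of it is covered.

## 3 The Penalty Inequality

Let the columns of $R(u)$ and $S(u)$ be the left and right singular vectors in a reduced singular value decomposition of $L_0(u)$. Define the complementary orthogonal projections

$$P_u^\perp A=(I-R(u)R(u)')\,A\,(I-S(u)S(u)'),\qquad P_uA=A-P_u^\perp A.$$

**Assumption 1** (Sampling)**.** *The pairs $(X_{it},U_{it})$ are independent, and $U_{it}$ is independent of $X_{it}$. The eigenvalues of $\Sigma=\frac1{NT}\sum_{i,t}\mathbb E X_{it}X_{it}'$ are at least a constant $\sigma^2>0$. As $x\to\infty$,*

$$\tau(x)\equiv\sup_{N,T}\frac1{NT}\sum_{i,t}\mathbb E\big[|X_{it}|^2\,\mathbb 1\{|X_{it}|>x\}\big]\to0.$$

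Feng's Assumption 1 is the special case of i.i.d. draws from a distribution with a finite and invertible second moment matrix.

**Assumption 2** (Identification)**.** *For all $u\in\mathcal U$ and $b\in\mathbb R^p$,*

$$\bar r\log(NT)\,\|P_u(Xb)\|_2^2\le\|P_u^\perp(Xb)\|_2^2.$$

This is Feng's Assumption 5, written as an inequality between quadratic forms and with equality allowed.

For a nonrandom pair $\Delta=(b,D)\in\mathbb R^p\times\mathbb R^{N\times T}$, define

$$\Omega(\Delta)=|\Sigma^{1/2}b|\vee\nu(D),\qquad d=Xb+D.$$

Here $\Omega$ is a norm that does not depend on $u$, and $d$ is the change in fitted values caused by $\Delta$.

**Lemma 1.** *Let $\eta=\sqrt{8/\log(NT)}$. Under Assumptions 1 and 2, for every $u\in\mathcal U$ and every $\Delta$,*

$$\nu(L_0(u)+D)-\nu(L_0(u))\ \ge\ (1-\eta)\,\Omega(\Delta)-4\sqrt{\bar r}\,\|d\|_2 .$$

*Proof.* See Appendix A. □

So a large error either changes the fitted values substantially or raises the penalty by almost $2c\,\Omega(\Delta)/\sqrt n$.

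## 4 The Main Results

The remaining conditions are Feng's Assumption 2 and the first half of his Assumption 3.

**Assumption 3** (Conditional Density)**.** *There are constants $\underline f,\bar f'>0$ such that, almost surely, for all $i,t$ and $u\in\mathcal U$, the density of $V_{it}(u)$ given $X_{it}$ is at least $\underline f$ at zero and has derivative bounded in absolute value by $\bar f'$.*

**Assumption 4** (Bound on Magnitude)**.** *$\|L_0(u)\|_\infty\le\alpha$ for all $u\in\mathcal U$.*

**Theorem 1.** *Let Assumptions 1–4 hold and let $c$ be admissible. There is a constant $K$, depending only on $c$, such that with high probability*

$$\sup_{u\in\mathcal U}\ \Big(|\Sigma^{1/2}\hat\Delta_\beta(u)|\vee\frac{\|\hat\Delta_L(u)\|_*}{\sqrt{NT}}\Big)\ \le\ K\,\frac{\bar r\,\alpha\bar f'}{\underline f^2\sqrt{N\wedge T}}. \tag{4.1}$$

*Proof.* See Appendix B for $c\ge25$ and Appendix C for $c<25$. □

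**Corollary 1** (Theorem 1 of Feng, 2019)**.** *Under the same conditions, and hence under Feng's Assumptions 1–5, for every $C>0$, with high probability*

$$\sup_{u\in\mathcal U}\ \Big(|\hat\Delta_\beta(u)|^2+\frac{\|\hat\Delta_L(u)\|_F^2}{NT}\Big)\le C\,\frac{\alpha^4\bar f'^4\log(NT)}{\underline f^8}\Big(\frac{p\log(NT)}{NT}\vee\frac{\bar r}{N\wedge T}\Big). \tag{4.2}$$

*Proof.* Since $\|\cdot\|_F\le\|\cdot\|_*$, the left side is at most $1+\sigma^{-2}$ times the square of the bound in (4.1). It is therefore $O(\alpha^2/n)$. The right side is at least a positive constant times $\alpha^4\log(NT)/n$. □

Theorem 1 also bounds $\sup_u\|\hat\Delta_L(u)\|_*$ by a constant times $\alpha\sqrt{N\vee T}$, which implies Feng's Corollary 1.

*Remark 1.* The constraint in (2.2) enters the proof only through feasibility of the true parameter and the bound $\|\hat\Delta_L(u)\|_\infty\le2\alpha$. If $\alpha$ is merely bounded away from zero, run the proof with $a\alpha$ in place of $\alpha$, where $a\to\infty$ arbitrarily slowly. The left side of (4.1) is then $O_P(\alpha/\sqrt n)$, and (4.2) still holds.

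## 5 Concluding Remarks

The identification condition makes the penalty act like a norm on the coefficients and the common component together. The uniform rate then follows by completing a square on one sphere. Smoothness of $\beta_0(\cdot)$ and $L_0(\cdot)$, which is Feng's Assumption 4, is not needed. Only the conditional quantiles $Q_{it}(\cdot)$ must be Lipschitz, and the density condition already ensures this.

The results concern fixed $p$ and $\bar r$, the setting of the original theorem. The square of the bound (4.1) is quadratic in $\bar r$, and no claim is made about growing $p$ or $\bar r$.

## Appendix A Proof of Lemma 1

In all appendices I take $\Sigma=I$. This amounts to replacing $X_{it}$ by $\Sigma^{-1/2}X_{it}$ and $\beta$ by $\Sigma^{1/2}\beta$, which preserves the assumptions. Then $\|Xb\|_2=|b|$ and $\sum_{i,t}\mathbb E|X_{it}|^2=pNT$.

Fix $u$ and drop it from the notation. The first step is the standard decomposition of Recht, Fazel and Parrilo (2010). The matrices $L_0$ and $P^\perp D$ have orthogonal row spaces and orthogonal column spaces, so $\nu(L_0+P^\perp D)=\nu(L_0)+\nu(P^\perp D)$. The matrix $PD=RR'D+(I-RR')DSS'$ has rank at most $2\bar r$. By the triangle inequality and (1.1),

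$$\nu(L_0+D)-\nu(L_0)\ \ge\ \nu(P^\perp D)-\nu(PD)\ \ge\ \nu(D)-\sqrt{8\bar r}\,\|PD\|_2. \tag{A.1}$$

Since $D=d-Xb$, Assumption 2 gives

$$\|PD\|_2\le\|d\|_2+\|P(Xb)\|_2\le\|d\|_2+\frac{\Omega(\Delta)}{\sqrt{\bar r\log(NT)}}.$$

Also $|b|=\|d-D\|_2\le\|d\|_2+\nu(D)$, so

$$\nu(D)\ge\Omega(\Delta)-\|d\|_2.$$

Substitute the last two displays into (A.1) and use $1+\sqrt{8\bar r}\le4\sqrt{\bar r}$. □

## Appendix B Proof of Theorem 1

Moving from the true parameter by $\Delta$ changes the average check loss by

$$\ell_u(\Delta)=\frac1{NT}\sum_{i,t}\int_0^{d_{it}}\big(\mathbb 1\{V_{it}(u)\le s\}-u\big)\,ds. \tag{B.1}$$

Let $H_{it,u}$ be the distribution function of $V_{it}(u)$ given $X_{it}$, and let $h=\underline f/(2\bar f')$. Then $H_{it,u}(0)=u$, and by Assumption 3 the density is at least $\underline f/2$ on $[-h,h]$. Therefore

$$|H_{it,u}(s)-u|\ge\tfrac12\underline f\,(|s|\wedge h)\qquad\text{for all } s\in\mathbb R,\ u\in\mathcal U. \tag{B.2}$$

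Take $n$ large enough that $4\alpha\ge h$, and put

$$\kappa=\frac{\underline f h}{16\alpha}=\frac{\underline f^2}{32\,\alpha\bar f'}.$$

The next lemma follows the idea of Feng's Lemma 2: an entrywise bound turns local curvature into a quadratic lower bound.

**Lemma 2** (Minoration)**.** *If $u\in\mathcal U$, $\Omega(\Delta)\le\gamma$ and $\|D\|_\infty\le2\alpha$, then*

$$\mathbb E\,\ell_u(\Delta)\ge\kappa\|d\|_2^2-4\kappa\gamma^2\,\tau(2\alpha/\gamma).$$

*Proof.* Given $X_{it}$, the $(i,t)$ integral in (B.1) has mean $\int_0^{d_{it}}(H_{it,u}(s)-u)\,ds\ge0$. By (B.2), $|H_{it,u}(s)-u|\ge2\kappa|s|$ when $|s|\le4\alpha$. So this mean is at least $\kappa d_{it}^2\,\mathbb 1\{|d_{it}|\le4\alpha\}$.

If $|d_{it}|>4\alpha$, then $|D_{it}|<|d_{it}|/2$, and hence $|d_{it}|\le2|X_{it}'b|\le2\gamma|X_{it}|$. Thus

$$d_{it}^2\,\mathbb 1\{|d_{it}|>4\alpha\}\le4\gamma^2|X_{it}|^2\,\mathbb 1\{|X_{it}|>2\alpha/\gamma\}.$$

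Take expectations and average over $(i,t)$. □

The stochastic bound uses three textbook facts. In them, the $\varepsilon$'s are independent random signs, independent of everything else, and $\Psi:[0,\infty)\to[0,\infty)$ is convex and nondecreasing.

**(a) Symmetrization** (van der Vaart and Wellner, 1996, Lemma 2.3.6). For independent integrable processes $g_k$,

$$\mathbb E\,\Psi\Big(\sup_z\Big|\sum_k\big(g_k(z)-\mathbb Eg_k(z)\big)\Big|\Big)\le\mathbb E\,\Psi\Big(2\sup_z\Big|\sum_k\varepsilon_kg_k(z)\Big|\Big).$$

**(b) Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). For 1-Lipschitz functions $\varphi_k$ with $\varphi_k(0)=0$ and a bounded set $B$ of vectors,

$$\mathbb E\,\Psi\Big(\sup_{z\in B}\Big|\sum_k\varepsilon_k\varphi_k(z_k)\Big|\Big)\le\mathbb E\,\Psi\Big(2\sup_{z\in B}\Big|\sum_k\varepsilon_kz_k\Big|\Big).$$

**(c) Sign matrices.** The $N\times T$ matrix $\varepsilon=(\varepsilon_{it})$ satisfies $\mathbb E(\|\varepsilon\|-6\sqrt m)_+^2\le8$.

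The constants in (c) come from the usual argument (Vershynin, 2018, Section 4.4). The two unit spheres have $1/4$-nets of sizes at most $9^N$ and $9^T$, and $\|\varepsilon\|\le2\max x'\varepsilon y$ over these nets. For $s\ge0$, Hoeffding's inequality gives $\mathbb P(\|\varepsilon\|>6\sqrt m+s)\le9^{2m}e^{-(6\sqrt m+s)^2/8}\le e^{-s^2/8}$. Integrating against $2s\,ds$ gives (c).

**Lemma 3** (Bound on the Empirical Process)**.** *Let $\gamma$ be a nonrandom sequence with $\gamma\sqrt n\to\infty$, and let*

$$Z_u=\sup_{\Omega(\Delta)\le\gamma}|\ell_u(\Delta)-\mathbb E\,\ell_u(\Delta)|.$$

*Then $\sup_{u\in\mathcal U}Z_u\le25\gamma/\sqrt n$ with high probability.*

*Proof. One quantile level.* Let $\xi=|\sum_{i,t}\varepsilon_{it}X_{it}|/\sqrt{NT}$, so that $\mathbb E\xi^2=p$. By duality of the operator and nuclear norms,

$$\sup_{\Omega(\Delta)\le\gamma}\Big|\sum_{i,t}\varepsilon_{it}d_{it}\Big|\le\gamma\sqrt{NT}\,(\|\varepsilon\|+\xi).$$

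Each integral in (B.1) is a 1-Lipschitz function of $d_{it}$ that vanishes at zero. Apply (a) with $\Psi(z)=(z-24\gamma/\sqrt n)_+^2$, then (b) conditionally on the data, and then (c):

$$\mathbb E\Big(Z_u-\frac{24\gamma}{\sqrt n}\Big)_+^2\le\frac{16\gamma^2}{NT}\,\mathbb E\big(\|\varepsilon\|-6\sqrt m+\xi\big)_+^2\le\frac{32(8+p)\gamma^2}{NT}.$$

By Markov's inequality,

$$\mathbb P\big(Z_u>24.5\,\gamma/\sqrt n\big)\le128(8+p)/m. \tag{B.3}$$

*All quantile levels.* Let $u,v\in\mathcal U$ with $|u-v|<\underline fh/2$. At $s=Q_{it}(v)-Q_{it}(u)$ we have $H_{it,u}(s)=v$, so (B.2) gives

$$|V_{it}(u)-V_{it}(v)|=|s|\le2|u-v|/\underline f.$$

Replacing $u$ by $v$ changes the $(i,t)$ integral in (B.1) by at most $|V_{it}(u)-V_{it}(v)|+|u-v||d_{it}|$. The average of the $|D_{it}|$ is at most $\nu(D)\le\gamma$. Hence

$$|Z_u-Z_v|\le|u-v|\,(W+\mathbb EW),\qquad W=\frac2{\underline f}+\gamma+\frac\gamma{NT}\sum_{i,t}|X_{it}|,$$

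where $\mathbb EW=O(1+\gamma)$.

Fix $\delta>0$. Choose at most $\delta n+1$ points of $\mathcal U$ such that every $u\in\mathcal U$ is within $1/(\delta n)$ of one of them. The supremum of $Z_u$ exceeds its maximum over these points by $O_P((1+\gamma)/n)$. This is $o_P(\gamma/\sqrt n)$ because $\gamma\sqrt n\to\infty$. By (B.3), a union bound and $n\le m$,

$$\limsup\ \mathbb P\Big(\sup_{u\in\mathcal U}Z_u>25\gamma/\sqrt n\Big)\le128(8+p)\,\delta.$$

Let $\delta\downarrow0$. □

*Proof of Theorem 1 for $c\ge25$.* Set

$$\gamma=\frac{32c\bar r}{\kappa\sqrt n},$$

which is the right side of (4.1) with $K=1024c$. Then $\gamma\sqrt n\to\infty$, the product $\kappa\gamma\sqrt n$ is constant, and $\alpha/\gamma$ is a constant multiple of $\sqrt n$. In particular, the remainder in Lemma 2 is $o(\gamma/\sqrt n)$.

Let $\mathcal S=\{\Delta:\Omega(\Delta)=\gamma,\ \|D\|_\infty\le2\alpha\}$. By Lemmas 2 and 3, with high probability,

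$$\ell_u(\Delta)\ge\kappa\|d\|_2^2-(25+o(1))\frac\gamma{\sqrt n}\qquad\text{for all }u\in\mathcal U,\ \Delta\in\mathcal S. \tag{B.4}$$

The change in the objective (2.2) is the convex function

$$J_u(\Delta)=\ell_u(\Delta)+\frac{2c}{\sqrt n}\big[\nu(L_0(u)+D)-\nu(L_0(u))\big].$$

On the event (B.4), Lemma 1 gives, for all $u\in\mathcal U$ and $\Delta\in\mathcal S$,

$$
\begin{aligned}
J_u(\Delta)&\ge\kappa\|d\|_2^2-\frac{8c\sqrt{\bar r}}{\sqrt n}\|d\|_2+(2c-25-o(1))\frac\gamma{\sqrt n}\\
&\ge-\frac{16c^2\bar r}{\kappa n}+(2c-25-o(1))\frac\gamma{\sqrt n}\\
&=\Big(\frac{3c}2-25-o(1)\Big)\frac\gamma{\sqrt n}.
\end{aligned} \tag{B.5}
$$

The $o(1)$ terms depend on neither $u$ nor $\Delta$. So for large $n$, every $J_u$ is positive on $\mathcal S$.

Assumption 4 gives $J_u(\hat\Delta(u))\le0=J_u(0)$ and $\|\hat\Delta_L(u)\|_\infty\le2\alpha$. Suppose that $\Omega(\hat\Delta(u))>\gamma$ for some $u$. Then $\gamma\hat\Delta(u)/\Omega(\hat\Delta(u))$ belongs to $\mathcal S$, and $J_u$ is nonpositive there by convexity. This contradiction proves (4.1). □

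## Appendix C Small Penalty Constants

Suppose that $0<c<25$ and (2.4) holds. Put $\theta=c/100$ and $\gamma=32c\bar r/(\theta\kappa\sqrt n)$, which corresponds to $K=102400$. This changes $\gamma$ only by a constant factor, so (B.4) still holds with high probability. I average it with a second lower bound.

The integrand in (B.1) is nondecreasing in $s$ and equals $-G_{it}(u)$ at $s=0$. Let $M(u)=\sum_{i,t}G_{it}(u)X_{it}$. For $\Delta\in\mathcal S$,

$$\ell_u(\Delta)\ge-\frac1{NT}\sum_{i,t}G_{it}(u)d_{it}\ge-\frac{\gamma\|G(u)\|}{\sqrt{NT}}-\frac{\gamma|M(u)|}{NT}.$$

The process $G_{it}(u)/(1-u)=\mathbb 1\{U_{it}>u\}/(1-u)-1$ is a martingale in $u$, because $\mathbb P(U_{it}>u\mid U_{it}>v)=(1-u)/(1-v)$ for $v<u$. This is the classical martingale of the uniform empirical process (Shorack and Wellner, 1986). Given the regressors, $M(u)/(1-u)$ is therefore a right-continuous martingale. With $\bar u=\max\mathcal U$, Doob's $L^2$ inequality gives

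$$\mathbb E\sup_{u\in\mathcal U}|M(u)|^2\le\frac{4\,\mathbb E|M(\bar u)|^2}{(1-\bar u)^2}\le\frac{4pNT}{1-\bar u}.$$

Together with (2.4), this shows that, uniformly over $\mathcal U\times\mathcal S$,

$$\ell_u(\Delta)\ge-(c+o_P(1))\frac\gamma{\sqrt n}. \tag{C.1}$$

Add $\theta$ times (B.4) to $1-\theta$ times (C.1). Since $25\theta=c/4$,

$$\ell_u(\Delta)\ge\theta\kappa\|d\|_2^2-\Big(\frac{5c}4+o_P(1)\Big)\frac\gamma{\sqrt n}.$$

Now (B.5) applies with $\theta\kappa$ in place of $\kappa$ and $5c/4$ in place of $25$. It yields $J_u(\Delta)\ge(c/4-o_P(1))\gamma/\sqrt n$ uniformly over $\mathcal U\times\mathcal S$. The convexity argument at the end of Appendix B gives (4.1). □

## References

Alquier, Pierre, Vincent Cottet, and Guillaume Lecué. 2019. "Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions." *The Annals of Statistics*, 47(4): 2117–2144.

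Ando, Tomohiro, and Jushan Bai. 2020. "Quantile co-movement in financial markets: A panel quantile model with unobserved heterogeneity." *Journal of the American Statistical Association*, 115(529): 266–279.

Belloni, Alexandre, Mingli Chen, Oscar Hernan Madrid Padilla, and Zixuan Wang. 2019. "High dimensional latent panel quantile regression with an application to asset pricing." *arXiv:1912.02151*.

Belloni, Alexandre, and Victor Chernozhukov. 2011. "$\ell_1$-penalized quantile regression in high-dimensional sparse models." *The Annals of Statistics*, 39(1): 82–130.

Chen, Liang, Juan J. Dolado, and Jesús Gonzalo. 2021. "Quantile factor models." *Econometrica*, 89(2): 875–910.

Chinot, Geoffrey, Guillaume Lecué, and Matthieu Lerasle. 2020. "Robust high dimensional learning for Lipschitz and convex losses." *Journal of Machine Learning Research*, 21. arXiv:1905.04281.

Elsener, Andreas, and Sara van de Geer. 2018. "Robust low-rank matrix estimation." *The Annals of Statistics*, 46(6B): 3481–3509.

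Feng, Junlong. 2019. "Regularized quantile regression with interactive fixed effects." *arXiv:1911.00166*, version of November 27, 2019.

Feng, Junlong. 2021. "Regularized quantile regression with interactive fixed effects." *arXiv:1911.00166*, version of March 17, 2021.

Feng, Junlong. 2024. "Nuclear norm regularized quantile regression with interactive fixed effects." *Econometric Theory*, 40(6).

Lecué, Guillaume, and Shahar Mendelson. 2018. "Regularization and the small-ball method I: Sparse recovery." *The Annals of Statistics*, 46(2): 611–641.

Ledoux, Michel, and Michel Talagrand. 1991. *Probability in Banach Spaces: Isoperimetry and Processes.* Springer.

Recht, Benjamin, Maryam Fazel, and Pablo A. Parrilo. 2010. "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization." *SIAM Review*, 52(3): 471–501.

Shorack, Galen R., and Jon A. Wellner. 1986. *Empirical Processes with Applications to Statistics.* Wiley.

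van de Geer, Sara. 2008. "High-dimensional generalized linear models and the Lasso." *The Annals of Statistics*, 36(2): 614–645.

van der Vaart, Aad W., and Jon A. Wellner. 1996. *Weak Convergence and Empirical Processes.* Springer.

Vershynin, Roman. 2018. *High-Dimensional Probability.* Cambridge University Press.

Wang, Yiren, Liangjun Su, and Yichong Zhang. 2022. "Low-rank panel quantile regression: Estimation and inference." *arXiv:2210.11062*.
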